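# Exact LMI Relaxation of Finite-Horizon Sensor Design: A Null Space Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon sensor design for a linear Gaussian system with positive definite initial and noise covariances. Maity, Hartman and Baras showed that the Kalman filter equations in this problem can be replaced by linear matrix inequalities (LMIs) without changing the optimal solutions. We give a simpler, self-contained proof. The filter equations supply explicit null vectors of the LMI matrices, and testing a relaxed solution on these vectors gives two linear inequalities that imply the theorem. The proof needs no Schur complement, no matrix inversion lemma, and no monotonicity of the matrix inverse or the Riccati map.

## 1 Introduction

### 1.1 Motivation and Prior Work

The error covariance of a Kalman filter depends nonlinearly on the sensors, so sensor optimization problems are often rewritten with LMIs. Le Ny et al. (2008) use LMIs to bound the performance of continuous-time schedules, and Sagnol & Harman (2015) compute steady-state designs by semidefinite programming. For a finite horizon, Theorem 1 of Maity et al. (2021) states that the design problem and its LMI relaxation have the same optimal solutions. Their scheduling method is built on this result.

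Their proof compares a relaxed solution with the Kalman filter that uses the same sensors. It rests on a translation between the LMIs and nonlinear matrix inequalities, followed by an induction that is left to the reader. Jiao et al. (2022) write out that induction for the dual actuator problem. We know of no shorter earlier proof.

The background to such comparisons is classical. Extremality of Riccati solutions among the solutions of an LMI goes back to Willems (1971), and Wimmer & Pavon (1992) give a comparison theorem for Riccati difference equations. Bamieh (2024) gives a continuous-time account of two standard ideas that we borrow: an LMI loses rank at a Riccati solution, and two solutions can be compared through a Lyapunov inequality for their difference.

### 1.2 Contribution of This Work

We reprove Theorem 1 of Maity et al. (2021) under its original assumptions. The initial and noise covariances are positive definite, while the system matrices and the sets of admissible sensors are arbitrary. We keep their choice of comparison filter and replace the comparison argument.

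The simplification has two parts. First, we never translate the LMIs into nonlinear inequalities. One block multiplication takes the place of that step. Second, the comparison becomes linear and involves a single matrix sequence. The same inequalities settle the equality case, which is needed to show that a relaxed optimizer itself obeys the filter equations.

Section 2 states the two problems. Section 3 gives the proof and compares it with the earlier one, and Section 4 concludes.

## 2 Problem Formulation

Consider the system and sensor
$$
X_{t+1}=A_tX_t+W_t,\qquad Y_t=C_tX_t+V_t,
$$
where $X_t\in\mathbb R^n$. The vectors $X_0$, $W_t$, $V_t$ are independent and Gaussian, with positive definite covariances $\Sigma_0$, $\mathcal W$, $\mathcal V_t$. The designer chooses $C_t\in\mathsf C_t$ and $\mathcal V_t\in\mathsf V_t$. This choice affects the error covariance only through $R_t=C_t^{\mathsf T}\mathcal V_t^{-1}C_t$, so we identify a sensor with $R_t$ and write $\mathsf R_t$ for the set of admissible values. Below, $\mathsf R_t$ may be any set of positive semidefinite matrices.

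Both problems have the symmetric $n\times n$ variables $z=\{P_t,Q_t,Q_{t|t-1},R_t\}_{t=0}^T$, the cost
$$
c(z)\triangleq\sum_{t=0}^T\operatorname{tr}(P_t),
$$
and the constraints
$$
Q_{0|-1}=\Sigma_0^{-1},\qquad Q_t=Q_{t|t-1}+R_t,\qquad R_t\in\mathsf R_t\qquad(0\le t\le T).\tag{1}
$$

**Problem 1 (Sensor design).** *Minimize $c(z)$ subject to (1) and*
$$
P_t=Q_t^{-1}\qquad(0\le t\le T),\tag{2a}
$$
$$
Q_{t|t-1}=\big(A_{t-1}P_{t-1}A_{t-1}^{\mathsf T}+\mathcal W\big)^{-1}\qquad(1\le t\le T).\tag{2b}
$$

Running (1)–(2) forward in time shows that each admissible sequence $\{R_t\}$ determines exactly one feasible point of Problem 1. At that point, $Q_{t|t-1}$, $Q_t$ and $P_t$ are positive definite.

**Problem 2 (LMI relaxation).** *Minimize $c(z)$ subject to (1) and*
$$
M_t\triangleq\begin{bmatrix}P_t&I\\ I&Q_t\end{bmatrix}\succeq0\qquad(0\le t\le T),\tag{3a}
$$
$$
L_t\triangleq\begin{bmatrix}\mathcal W^{-1}-Q_{t|t-1}&\mathcal W^{-1}A_{t-1}\\ A_{t-1}^{\mathsf T}\mathcal W^{-1}&Q_{t-1}+A_{t-1}^{\mathsf T}\mathcal W^{-1}A_{t-1}\end{bmatrix}\succeq0\qquad(1\le t\le T).\tag{3b}
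$$

**Remark 1.** These are Problems 3 and 4 of Maity et al. (2021), with one misprint corrected. That paper prints $A_t$ in (3b), although it derives (3b) from (2b), which contains $A_{t-1}$. The indices must agree when the system is time-varying. For example, take $n=T=1$, $\Sigma_0=\mathcal W=A_0=1$, $A_1=0$ and $\mathsf R_t=\{0\}$. Then Problem 1 has value $3$, whereas the misprinted relaxation allows $P_0=P_1=1$.

## 3 Exactness of the Relaxation

### 3.1 Null Vectors of the LMIs

The matrix $J_t$ below is the smoother gain of Rauch et al. (1965). We use only its definition.

**Lemma 1.** *At a feasible point of Problem 1, let $J_t\triangleq P_{t-1}A_{t-1}^{\mathsf T}Q_{t|t-1}$ for $1\le t\le T$. Then*
$$
M_t\begin{bmatrix}I\\-P_t\end{bmatrix}=0\quad(0\le t\le T),\qquad L_t\begin{bmatrix}I\\-J_t\end{bmatrix}=0\quad(1\le t\le T),\tag{4}
$$
*and the point is feasible for Problem 2.*

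*Proof:* The first identity is (2a). Write $A=A_{t-1}$. Equation (2b) rearranges to $\mathcal W^{-1}(I-AJ_t)=Q_{t|t-1}$, and (2a) gives $Q_{t-1}J_t=A^{\mathsf T}Q_{t|t-1}$. Hence
$$
L_t\begin{bmatrix}I\\-J_t\end{bmatrix}
=\begin{bmatrix}\mathcal W^{-1}(I-AJ_t)-Q_{t|t-1}\\ A^{\mathsf T}\mathcal W^{-1}(I-AJ_t)-Q_{t-1}J_t\end{bmatrix}=0 .
$$
For either matrix, (4) lets us cancel the first block of any vector in $\mathbb R^{2n}$ by subtracting a null vector. This does not change the value of the quadratic form. Both lower right blocks are positive definite, so $M_t\succeq0$ and $L_t\succeq0$. $\blacksquare$

### 3.2 Equivalence of the Two Problems

**Theorem 1 (Maity et al. 2021).** *Let $\Sigma_0,\mathcal W\succ0$, let the $A_t$ be any real $n\times n$ matrices, and let the $\mathsf R_t$ be any sets of positive semidefinite matrices. Then Problems 1 and 2 have the same set of optimal solutions.*

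*Proof:* Let $z$ be feasible for Problem 2, and let $\bar z$ be the feasible point of Problem 1 with the same $\{R_t\}$. Bars denote quantities evaluated at $\bar z$. By (1),
$$
E_t\triangleq\bar Q_t-Q_t=\bar Q_{t|t-1}-Q_{t|t-1},\qquad E_0=0 .
$$
The constraints (3) therefore read
$$
\bar M_t+\begin{bmatrix}P_t-\bar P_t&0\\0&-E_t\end{bmatrix}\succeq0,\qquad
\bar L_t+\begin{bmatrix}E_t&0\\0&-E_{t-1}\end{bmatrix}\succeq0 .
$$
Multiply each on the right by the corresponding block column in (4), taken at $\bar z$, and on the left by its transpose. The terms $\bar M_t$ and $\bar L_t$ vanish, leaving
$$
P_t-\bar P_t\succeq\bar P_tE_t\bar P_t,\qquad E_t\succeq\bar J_t^{\mathsf T}E_{t-1}\bar J_t .\tag{5}
$$
Since $E_0=0$, the second inequality gives $E_t\succeq0$ for all $t$. The first then gives $P_t\succeq\bar P_t$, so $c(z)\ge c(\bar z)$. If the costs are equal, each $P_t-\bar P_t\succeq0$ has zero trace and so vanishes. Then (5) forces $E_t=0$, because $\bar P_t$ is invertible. Thus
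$$
c(z)\ge c(\bar z),\quad\text{with equality only if }z=\bar z.\tag{6}
$$

By Lemma 1, the feasible set of Problem 1 lies inside that of Problem 2. If $z$ is optimal for Problem 2, then (6) gives $z=\bar z$, so $z$ lies in the smaller set and is optimal there. Conversely, if $z^*$ is optimal for Problem 1, then $c(z^*)\le c(\bar z)\le c(z)$ for every $z$ feasible for Problem 2. Hence $z^*$ is optimal for Problem 2. $\blacksquare$

No convexity or compactness of $\mathsf R_t$ was used. The theorem therefore covers both sensor scheduling, where $\mathsf R_t$ is finite, and the semidefinite program obtained by taking the convex hull of that finite set. If the minimum is not attained, Lemma 1 and (6) still show that the two infima agree.

### 3.3 Comparison with the Earlier Proof

Let $h_t(P)\triangleq A_{t-1}PA_{t-1}^{\mathsf T}+\mathcal W$. Written in full, the argument of Maity et al. (2021) and Jiao et al. (2022) requires the following steps.

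1. Show that (3a) forces $Q_t\succ0$, and use a Schur complement to identify (3a) with $P_t\succeq Q_t^{-1}$.
2. Use a second Schur complement and the Woodbury identity to identify (3b) with $Q_{t|t-1}\preceq h_t(Q_{t-1}^{-1})^{-1}$.
3. Carry the order through the nonlinear recursion, using twice that inversion reverses it:
$$
\begin{aligned}
Q_{t-1}\preceq\bar Q_{t-1}
&\ \Rightarrow\ Q_{t-1}^{-1}\succeq\bar P_{t-1}
\ \Rightarrow\ h_t(Q_{t-1}^{-1})\succeq h_t(\bar P_{t-1})\\
&\ \Rightarrow\ h_t(Q_{t-1}^{-1})^{-1}\preceq\bar Q_{t|t-1}
\ \Rightarrow\ Q_t\preceq\bar Q_t .
\end{aligned}
$$

In those papers, steps 1 and 2 precede the theorem as part of the derivation of the LMIs, and the proof depends on them. The three steps yield $c(z)\ge c(\bar z)$. The equality case in (6) takes a further short argument, which neither paper writes out.

Here, the multiplication in Lemma 1 and the subtraction leading to (5) replace all three steps, along with the three matrix results they invoke. No matrix belonging to the relaxed point is inverted, so its invertibility never has to be checked. The only induction left is that $E_{t-1}\succeq0$ implies $\bar J_t^{\mathsf T}E_{t-1}\bar J_t\succeq0$.

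## 4 Conclusion

For positive definite initial and noise covariances, exactness of the finite-horizon LMI relaxation follows from the null vector identities (4). They show that every Kalman filter trajectory is feasible for the relaxation. They also show that every other relaxed point with the same sensors has strictly larger cost. The covariance tracking algorithm of Maity et al. (2021) and its suboptimality bound are separate from this theorem and are not treated here.
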